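# Partially linear multivariate regression with measurement error: a counterexample and two corrected limit theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of Yalaz and Tez (2020) asserts root-$n$ normality of a deconvolution least squares estimator in a partially linear model whose nonparametric covariate is measured with error. We show that the theorem is false as stated. In examples satisfying its assumptions, with ordinary smooth or super smooth errors, the estimator is inconsistent for every kernel and bandwidth. We then give short proofs of two corrected statements. The first retains the estimator and the limit law, up to an explicit bias, for a regular design on the unit cube and a measurement error that vanishes fast enough. The second allows a fixed error distribution, but needs a different estimator and stronger smoothness and moment conditions, and has a different covariance.

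Keywords: partially linear model, errors in variables, deconvolution, inconsistency, asymptotic normality, pairwise differences

## 1. Introduction

Let $(X_i,T_i,\varepsilon_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,T,\varepsilon,U)$, and suppose that we observe $(X_i,Y_i,W_i)$, where

$$Y_i=\beta^\top X_i+g(T_i)+\varepsilon_i,\qquad W_i=T_i+U_i. \tag{1.1}$$

Here $X\in\mathbb R^p$, the vectors $Y,T,\varepsilon,U$ lie in $\mathbb R^m$, and $\beta$ is a $p\times m$ matrix. Throughout, $T$ has a density $f$, $E(\varepsilon\mid X,T)=0$ and $\operatorname{Cov}(\varepsilon\mid X,T)=\Sigma$. The error $U$ is independent of $(X,T,\varepsilon)$ and has a known characteristic function $\phi_U$. We put

$$\gamma(t)=E(X\mid T=t),\qquad V=X-\gamma(T),\qquad B=E(VV^\top),$$

and assume that $B$ is positive definite.

When $T$ is observed, the identity $Y-E(Y\mid T)=\beta^\top V+\varepsilon$ suggests smoothing $X$ and $Y$ on $T$ and regressing one residual on the other (Robinson, 1988; Speckman, 1988). Errors in $X$ were treated by Liang *et al.* (1999), and errors in both covariates by Zhu and Cui (2003). For errors in $T$, Liang (2000) used the deconvolution smoother of Fan and Truong (1993).

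Yalaz and Tez (2020) extended this last estimator, $\hat\beta$, to $m\ge1$. Their Theorem 1 states that, under conditions recalled in Section 4,

$$\sqrt n\,\operatorname{vec}(\hat\beta-\beta)\Rightarrow N(0,\Sigma\otimes B^{-1}). \tag{1.2}$$

**That theorem is false, so it has no proof at full strength.** We disprove it and prove two replacements under different hypotheses.

The difficulty is that the smoothers are evaluated at $W$ rather than at $T$. Even if they recovered their targets exactly, the residual equation would be

$$Y-\beta^\top\gamma(W)-g(W)=\beta^\top\{V+\gamma(T)-\gamma(W)\}+\{\varepsilon+g(T)-g(W)\}.$$

The same measurement error enters the regressor and the disturbance. Bias of this kind is familiar in linear models (Fuller, 1987). We show by the second moment method of Paley and Zygmund (1932) that, in a class of examples, no choice of weights based on the $W_i$ removes it.

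Our positive results rest on known ideas. Theorem 2 follows the decomposition of Speckman (1988). Theorem 3 combines pairwise differencing (Ahn and Powell, 1993) with the deconvolution U-statistic that Butucea (2007) used to estimate $\int f^2$. Closely related root-$n$ results are those of Lee *et al.* (2018), for partially linear additive models with a restricted range of error smoothness, and of Dong *et al.* (2021), for average derivatives. Proposition 1 uses Le Cam's two-point method, with aligned perturbations of $\gamma$ and $g$ in the spirit of Robins *et al.* (2009).

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 locates the faults in the published argument. The proofs are in the Appendix.

## 2. Construction of estimators

Let $\mathbf X,\mathbf Y,\mathbf V,\boldsymbol\varepsilon,\mathbf G,\boldsymbol\Gamma$ be the matrices whose $i$th rows are the transposes of $X_i,Y_i,V_i,\varepsilon_i,g(T_i),\gamma(T_i)$. For a kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $h=h_n$, set

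$$K_n(u)=\frac1{(2\pi)^m}\int e^{-is\cdot u}\frac{\phi_K(s)}{\phi_U(s/h)}\,ds,\qquad 
\omega_{ij}=\frac{K_n\{(W_i-W_j)/h\}}{\sum_{l}K_n\{(W_i-W_l)/h\}}. \tag{2.1}$$

These are the weights used in the Introduction and Appendix of Yalaz and Tez (2020). With $\mathbf A=\mathbf I-\boldsymbol\omega$ and $\tilde{\mathbf X}=\mathbf A\mathbf X$, their estimator is

$$\hat\beta=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top\mathbf A\mathbf Y. \tag{2.2}$$

The kernel $K_n$ corrects for one measurement error, whereas $W_i-W_j$ contains two. Since $U_i-U_j$ has characteristic function $|\phi_U|^2$, we also consider the real, even function

$$L_n(w)=\frac1{(2\pi)^m}\int_{\|s\|\le1/h}\frac{e^{-is\cdot w}}{|\phi_U(s)|^2}\,ds.$$

Writing $L_{ij}=L_n(W_i-W_j)$, define

$$\check\beta=\Big\{\sum_{i<j}L_{ij}(X_i-X_j)(X_i-X_j)^\top\Big\}^{-1}\sum_{i<j}L_{ij}(X_i-X_j)(Y_i-Y_j)^\top. \tag{2.3}$$

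## 3. Main results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^m)$. The letters $c,C$ denote positive constants independent of $n$. Let $R=g(T)+\varepsilon$. For an integrable real function $Z$ of $(X,T,\varepsilon)$, put

$$q_Z(t)=f(t)E(Z\mid T=t),\qquad \hat q_Z(s)=\int e^{is\cdot t}q_Z(t)\,dt=E(Ze^{is\cdot T}).$$

Assumption A describes the counterexamples. Assumptions B and C serve Theorem 2, and Assumptions D and E serve Theorem 3. The law of $U$ depends on $n$ only under Assumption C.

**Assumption A.** We have $p=1$ and $g_1=\gamma$, where $g_1$ is the first coordinate of $g$. The variables $T,U,V,\varepsilon$ are independent, and $V,\varepsilon$ have finite fourth moments. Given $W=w$, the variable $\gamma(T)$ has variance bounded away from zero and bounded fourth central moment, uniformly in $w$.

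**Assumption B.** The variable $T$ lies in $[0,1]^m$. On this cube, $f$ lies between two positive constants, $g$ and $\gamma$ are Lipschitz of order $\theta\in(0,1]$, and $E(\|V\|^2\mid T=t)$ is bounded.

**Assumption C.** The kernel $K$ is a continuous probability density with $K(0)>0$, and $\phi_K$ is of class $C^{m+2}$ with compact support. Moreover, $U=\sigma_nU^0$, where $\sigma_n\ge0$, $U^0$ has a fixed law with $E\|U^0\|^{m+2}<\infty$, and

$$h\to0,\qquad nh^m/\log n\to\infty,\qquad \sigma_n=O(n^{-1/(m+2)}h).$$

**Assumption D.** The variable $\Xi=1+\|X\|^4+\|R\|^4$ is integrable, and $q_\Xi$ is bounded.

**Assumption E.** Let $\mathcal Q=\{f,\ f\gamma_a,\ fg_r,\ f\gamma_ag_r: a\le p,\ r\le m\}$. One of the following holds, with $\alpha,\zeta>0$ and $\alpha_0\in\mathbb R$.

i. *Ordinary smooth case.* We have $|\phi_U(s)|\ge c(1+\|s\|)^{-\alpha}$ for all $s$. For some $\nu>\alpha+m/4$,
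$$\int|\hat q(s)|^2(1+\|s\|)^{2\nu}ds<\infty\quad(q\in\mathcal Q),\qquad h=n^{-1/(4\nu)}.$$

ii. *Super smooth case.* We have $|\phi_U(s)|\ge c(1+\|s\|)^{\alpha_0}e^{-\|s\|^\alpha/\zeta}$ for all $s$. For some $\nu>1/\zeta$,
$$\int|\hat q(s)|^2e^{2\nu\|s\|^\alpha}ds<\infty\quad(q\in\mathcal Q),\qquad h=(4\nu/\log n)^{1/\alpha}.$$

**Theorem 1.** *Under Assumption A there is $c>0$ such that, for every $n$ and every real weight matrix $\boldsymbol\omega$ that is a measurable function of $W_1,\dots,W_n$, the estimator (2.2) satisfies*

$$P(\hat\beta\text{ is defined and }\hat\beta_1-\beta_1\le c)\le1-c^2/4.$$

*In particular, $\hat\beta$ is inconsistent for all kernels and bandwidths, and (1.2) fails whatever covariance matrix is put on its right side.*

**Theorem 2.** *Under Assumptions B and C, the estimator defined by (2.1) and (2.2) satisfies*

$$\sqrt n\,\operatorname{vec}(\hat\beta-\beta-b_n)\Rightarrow N(0,\Sigma\otimes B^{-1}),$$

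*where*

$$b_n=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}(\mathbf A\boldsymbol\Gamma)^\top\mathbf A\mathbf G=O_p(h^{2\theta}).$$

*Hence (1.2) holds if, in addition, $nh^{4\theta}\to0$ or one of $g,\gamma$ is constant.*

The condition $nh^{4\theta}\to0$ is compatible with Assumption C exactly when $m<4\theta$.

For $q_Z\in\mathcal Q$, Assumption E allows us to define $\psi_Z\in L^2(\mathbb R^m)$ by $\hat\psi_Z(s)=\hat q_Z(s)/\phi_U(-s)$. This covers $Z=1,X_a,R_r$ and $X_aR_r$. Let $\Psi$ be the $p\times m$ matrix with entries

$$\Psi_{ar}=X_aR_r\psi_1(W)+\psi_{X_aR_r}(W)-X_a\psi_{R_r}(W)-R_r\psi_{X_a}(W),$$

and let $H=E\{f(T)VV^\top\}$.

**Theorem 3.** *Under Assumptions D and E, the matrix $H$ is positive definite, $\Psi$ is centered and square integrable, and*

$$\sqrt n\,\operatorname{vec}(\check\beta-\beta)\Rightarrow N\big(0,\operatorname{Cov}\{\operatorname{vec}(H^{-1}\Psi)\}\big).$$

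With normal measurement error and only Lipschitz smoothness, no estimator attains the root-$n$ rate uniformly.

**Proposition 1.** *Let $m=p=1$, and let $T$ and $U$ be standard normal. Let $\mathcal P$ consist of the models (1.1) in which $|X|,|Y|,|g|,|\gamma|\le1$, $B\ge3/4$, and $g,\gamma$ have Lipschitz constant at most one. For $n\ge2$, every estimator $\bar\beta$ satisfies*

$$\sup_{P\in\mathcal P}P\Big(|\bar\beta-\beta|\ge\frac1{32\log n}\Big)\ge\frac12-\frac Cn,$$

*where $C$ is an absolute constant.*

## 4. Applications to normal and double exponential errors

Fix any $m\ge1$, let $p=1$, and take

$$T\sim N(0,\mathbf I_m),\qquad V\sim N(0,1),\qquad \gamma(t)=t_1,\qquad g(t)=t.$$

Let $T,U,V,\varepsilon$ be independent, and let $U$ and $\varepsilon$ share one of the following laws.

(a) The law $N(0,\tau^2\mathbf I_m)$ with $\tau>0$, which is super smooth of order 2.

(b) The law with density proportional to $e^{-\|u\|}$. Its characteristic function is $(1+\|s\|^2)^{-(m+1)/2}$, so it is ordinary smooth of order $m+1$. For $m=1$ it is the double exponential law.

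For $\phi_K$, take the self-convolution of a smooth, even, nonnegative function of compact support, normalized so that $\phi_K(0)=1$. Then $K$ is a rapidly decreasing probability density.

These models meet Assumptions 1–5 of Yalaz and Tez (2020), with $\theta=1$:

1. $B=1$, and $E(|X|^3\mid T=t)$ is bounded on the unit cube.
2. The functions $f,fg,f\gamma,g,\gamma$ are Lipschitz on $\mathbb R^m$.
3. $\int\|u\|K(u)\,du<\infty$.
4. The density $f$ is bounded away from zero on the unit cube, and the error law is ordinary smooth or super smooth.
5. The error characteristic function has no zeros and has the required lower bound. The function $\phi_K$ is smooth with compact support, so the integrability conditions on it hold.

The required third moments of $U$ and $\varepsilon$ are finite. The source writes $\phi_\varepsilon$ in its last two assumptions. Since $U$ and $\varepsilon$ have the same law here, those assumptions hold whichever error is meant.

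For $n\ge2$ the estimator exists almost surely. Indeed, $K_n$ is real analytic with $K_n(0)>0$, so all numerators and denominators in (2.1) are almost surely nonzero. Thus $\mathbf A\ne0$, and normality of $\mathbf V$ gives $\tilde{\mathbf X}\neq0$ almost surely.

We now verify Assumption A. In case (a), the law of $T$ given $W$ is normal with covariance $\tau^2(1+\tau^2)^{-1}\mathbf I_m$. In case (b), the inequality $\big|\|w-t\|-\|w\|\big|\le\|t\|$ gives

$$\frac{f(t)e^{-\|t\|}}{Ee^{\|T\|}}\le f_{T\mid W}(t\mid w)\le\frac{f(t)e^{\|t\|}}{Ee^{-\|T\|}}. \tag{4.1}$$

The left inequality bounds the conditional variance $\inf_b\int(t_1-b)^2f_{T\mid W}(t\mid w)\,dt$ away from zero. The right one bounds the conditional fourth moment. Theorem 1 therefore **disproves both parts of Theorem 1 of Yalaz and Tez (2020), already for $m=p=1$.**

Unboundedness of $T$ plays no role. For $m=1$, inequality (4.1) holds whenever the log density of $U$ has Lipschitz constant one. Theorem 1 thus also applies when $T$ is uniform on $[0,1]$ and $U$ is double exponential or logistic.

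In the examples with normal $T$, Assumption D holds, and each $\hat q$ with $q\in\mathcal Q$ is a polynomial times $e^{-\|s\|^2/2}$. With the bandwidths of Assumption E, Theorem 3 applies in case (b), and in case (a) when $\tau<1$. In these models $\check\beta$ is root-$n$ normal although $\hat\beta$ is inconsistent.

## 5. Discussion

The published proof has at least two faults. First, its Lemma 2 asserts that $\max_i\|g(T_i)-\sum_j\omega_{ij}g(T_j)\|\to0$, and its Lemma 3 that $n^{-1}\tilde{\mathbf X}^\top\tilde{\mathbf X}\to B$. Together they would give $\tilde{\mathbf X}^\top\mathbf A\mathbf G/\|\tilde{\mathbf X}\|^2\to0$ in our examples. This ratio equals $\hat\beta-\beta$ when $\varepsilon$ is replaced by zero, a case covered by Theorem 1. The two lemmas, which the source attributes to Liang (2000), therefore cannot both hold as stated there. Second, after its equation (A.2), the proof treats a bound of the form $n\cdot o(1)\cdot o(1)$ as $o(1)$.

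Theorem 2 recovers the stated limit when the measurement error and the smoothing bias are negligible. Theorem 3 keeps a fixed error law, at the cost of extra smoothness and moments and a new estimator. Neither has the generality originally claimed, and we do not assert that their conditions are the weakest possible.

## Appendix

We first prove two lemmas. Theorem 1 uses neither.

**Lemma 1.** *Under Assumptions B and C, with probability tending to one, the weights (2.1) are defined and*

$$\|\boldsymbol\omega\|_{\rm op}\le C,\qquad\|\boldsymbol\omega\|^2\le Ch^{-m},\qquad\|\mathbf A\boldsymbol\Gamma\|^2+\|\mathbf A\mathbf G\|^2\le Cnh^{2\theta}.$$

**Proof:** Since $\sigma_n/h\to0$ and $E\|U^0\|^{m+2}<\infty$, the functions $\phi_K(s)/\phi_U(s/h)$ converge to $\phi_K$ in $C^{m+2}$, with a common compact support. Integration by parts gives constants $\eta_n\to0$ such that

$$K(u)\le C(1+\|u\|)^{-m-2},\qquad |K_n(u)-K(u)|\le\eta_n(1+\|u\|)^{-m-2}. \tag{A.1}$$

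Choose $\delta\in(0,1]$ with $K(u)\ge K(0)/2$ for $\|u\|\le3\delta$. Partition $[0,1]^m$ into congruent cubes of diameter between $\delta h/2$ and $\delta h$. By the binomial Chernoff bound, every cube contains between $cnh^m$ and $Cnh^m$ of the $T_j$, except with probability $O(h^{-m}e^{-cnh^m})=o(1)$. Also,

$$P(\max_i\|U_i\|>\delta h)\le nP(\|U^0\|^{m+2}>cn)\to0.$$

Work outside these two exceptional events, and put $d_{ij}=1+\|T_i-T_j\|/h$. Then $1+\|W_i-W_j\|/h\ge d_{ij}/3$. Summing cube by cube gives

$$\sum_jd_{ij}^{-m-1}\le Cnh^m\sum_{z\in\mathbb Z^m}(1+\|z\|)^{-m-1}\le Cnh^m. \tag{A.2}$$

If $T_i$ and $T_j$ share a cube, then $K\{(W_i-W_j)/h\}\ge K(0)/2$. As $K\ge0$, (A.1) and (A.2) show that each denominator in (2.1) is at least $(c-C\eta_n)nh^m$. For large $n$, therefore,

$$|\omega_{ij}|\le C(nh^m)^{-1}d_{ij}^{-m-2}.$$

By (A.2) and the symmetry of $d_{ij}$, the absolute row and column sums of $\boldsymbol\omega$ are bounded, and hence so is $\|\boldsymbol\omega\|_{\rm op}$. Next, $\|\boldsymbol\omega\|^2\le\max_{i,j}|\omega_{ij}|\sum_{i,j}|\omega_{ij}|\le Ch^{-m}$. Finally, since $\sum_j\omega_{ij}=1$, the $i$th row of $\mathbf A\mathbf G$ has norm

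$$\Big\|\sum_j\omega_{ij}\{g(T_i)-g(T_j)\}\Big\|\le Ch^\theta\sum_j|\omega_{ij}|d_{ij}\le Ch^\theta.$$

The same bound holds for $\gamma$. □

**Lemma 2.** *Suppose that Assumptions D and E hold. Let each of $Z,Z'$ be $1$, a coordinate of $(X,R)$, or a product of two such coordinates. Then*

$$S_n(Z,Z'):=\frac1{n(n-1)}\sum_{i\ne j}Z_iZ'_jL_{ij}\ \xrightarrow{p}\ J:=\int q_Zq_{Z'}.$$

*If also $q_Z,q_{Z'}\in\mathcal Q$, then*

$$S_n(Z,Z')-J=\frac1n\sum_i\{Z_i\psi_{Z'}(W_i)+Z_i'\psi_Z(W_i)-2J\}+o_p(n^{-1/2}),$$

*and the summands are centered and square integrable.*

**Proof:** Put $\Lambda_n=\int_{\|s\|\le1/h}|\phi_U(s)|^{-4}ds$. In case (i), $\Lambda_n=O(n^{(4\alpha+m)/(4\nu)})$. In case (ii), $\Lambda_n=O\{n^{1/(\nu\zeta)}(\log n)^C\}$. In both cases, the weight multiplying $|\hat q|^2$ in Assumption E is at least $\sqrt n$ on $\|s\|>1/h$. Hence

$$\Lambda_n=o(n),\qquad\int_{\|s\|>1/h}|\hat q|^2=o(n^{-1/2})\quad(q\in\mathcal Q). \tag{A.3}$$

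Since $|Z|,Z^2\le\Xi$, the function $q_Z$ is bounded and integrable, so it belongs to $L^2$. Moreover, for every real $\psi\in L^2$,

$$E\{Z^2\psi(W)^2\}=E\int q_{Z^2}(t)\psi(t+U)^2dt\le C\|\psi\|_2^2. \tag{A.4}$$

Using $E(Ze^{is\cdot W})=\hat q_Z(s)\phi_U(s)$ and Fubini's theorem, we find

$$\psi_{Z,n}(w):=E\{ZL_n(w-W)\}=\frac1{(2\pi)^m}\int_{\|s\|\le1/h}e^{-is\cdot w}\frac{\hat q_Z(s)}{\phi_U(-s)}\,ds,$$

$$J_n:=ES_n(Z,Z')=\frac1{(2\pi)^m}\int_{\|s\|\le1/h}\hat q_Z(s)\hat q_{Z'}(-s)\,ds.$$

Following Hoeffding (1948), write

$$S_n(Z,Z')=J_n+\frac1n\sum_i\{Z_i\psi_{Z',n}(W_i)+Z_i'\psi_{Z,n}(W_i)-2J_n\}+D_n. \tag{A.5}$$

Here $D_n$ averages the variables $Z_iZ_j'L_{ij}$ after centering in each of the two observations. This centering does not increase the second moment, and terms with different sets $\{i,j\}$ become uncorrelated. By (A.4), Plancherel's identity and (A.3),

$$ED_n^2\le\frac{2E(Z_1Z_2'L_{12})^2}{n(n-1)}\le\frac{C\|L_n\|_2^2}{n^2}\le\frac{C\Lambda_n}{n^2}=o(n^{-1}).$$

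Since $\hat q_Z$ is bounded and $|\phi_U|\le1$, we have $\|\psi_{Z,n}\|_2^2\le C\Lambda_n=o(n)$, and likewise for $Z'$. By (A.4), the centered average in (A.5) has variance $o(1)$. Plancherel's identity gives $J_n\to J$, proving the first assertion.

If $q_Z,q_{Z'}\in\mathcal Q$, then (A.3) and the Cauchy–Schwarz inequality give $J_n-J=o(n^{-1/2})$. Also, $\psi_{Z,n}\to\psi_Z$ and $\psi_{Z',n}\to\psi_{Z'}$ in $L^2$. By (A.4), the centered summand in (A.5) converges in mean square to the asserted summand. Replacing one by the other changes the average by a centered variable of variance $o(n^{-1})$. □

**Proof of Theorem 1:** All probabilities and moments in this proof are conditional on $W_1,\dots,W_n$. The observations remain independent, and $\mathbf A=(a_{ij})$ is fixed. If $\mathbf A$ is undefined or zero, then $\hat\beta$ is undefined and there is nothing to prove.

Let $\mathbf r$ be the first column of $\mathbf G+\boldsymbol\varepsilon$, so that

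$$\hat\beta_1-\beta_1=\frac{\langle\mathbf A\mathbf X,\mathbf A\mathbf r\rangle}{\|\mathbf A\mathbf X\|^2}.$$

By Assumption A, $\mathbf X$ and $\mathbf r$ have the same mean $\mu$. There are constants $v\in(0,1]$ and $\kappa\ge1$, depending only on the model, such that

$$\operatorname{Cov}(X_j,r_j)=\operatorname{Var}\gamma(T_j)\ge v$$

and the fourth central moments of $X_j$ and $r_j$ are at most $\kappa$. Put

$$N_i=(\mathbf A\mu)_i^2+\sum_ja_{ij}^2,\qquad N=\sum_iN_i>0,\qquad M=\sqrt{24\kappa}.$$

Independence gives

$$E\langle\mathbf A\mathbf X,\mathbf A\mathbf r\rangle=\|\mathbf A\mu\|^2+\sum_{i,j}a_{ij}^2\operatorname{Cov}(X_j,r_j)\ge vN.$$

For $\mathbf z=\mathbf X$ or $\mathbf z=\mathbf r$, it also gives

$$E(\mathbf A\mathbf z)_i^4\le8(\mathbf A\mu)_i^4+24\kappa\Big(\sum_ja_{ij}^2\Big)^2\le M^2N_i^2.$$

Thus $(E\|\mathbf A\mathbf z\|^4)^{1/2}\le MN$ by Minkowski's inequality.

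Now set $c=v/(2M)\le1$ and $Q=\langle\mathbf A\mathbf X,\mathbf A\mathbf r\rangle-c\|\mathbf A\mathbf X\|^2$. The preceding bounds yield $EQ\ge vN/2$ and $(EQ^2)^{1/2}\le2MN$. Since $EQ\le(EQ^2)^{1/2}P(Q>0)^{1/2}$,

$$P(Q>0)\ge\Big(\frac v{4M}\Big)^2=\frac{c^2}4.$$

On $\{Q>0\}$ we have $\hat\beta_1-\beta_1>c$. Averaging over $W_1,\dots,W_n$ completes the proof. □

**Proof of Theorem 2:** Let $\mathcal F$ be generated by $(T_i,U_i)_{i\le n}$. Given $\mathcal F$, the rows of $\mathbf V$ are independent and centered, with bounded second moments. Therefore

$$E(\|\mathbf D\mathbf V\|^2\mid\mathcal F)\le C\|\mathbf D\|^2$$

for every $\mathcal F$-measurable matrix $\mathbf D$ with $n$ columns. By Lemma 1, each of $\boldsymbol\omega\mathbf V$, $\boldsymbol\omega^\top\mathbf V$ and $\mathbf G^\top\mathbf A^\top\mathbf A\mathbf V$ has norm $o_p(\sqrt n)$. By Lemma 1 again, so do

$$\tilde{\mathbf X}-\mathbf V=\mathbf A\boldsymbol\Gamma-\boldsymbol\omega\mathbf V
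\quad\text{and}\quad
\boldsymbol\Delta:=\mathbf A^\top\tilde{\mathbf X}-\mathbf V=\mathbf A^\top(\tilde{\mathbf X}-\mathbf V)-\boldsymbol\omega^\top\mathbf V.$$

The law of large numbers now gives $n^{-1}\tilde{\mathbf X}^\top\tilde{\mathbf X}\to B$ in probability, and Lemma 1 gives $b_n=O_p(h^{2\theta})$. Since $E(\|\boldsymbol\Delta^\top\boldsymbol\varepsilon\|^2\mid\mathcal F,\mathbf X)=\|\boldsymbol\Delta\|^2\operatorname{tr}\Sigma=o_p(n)$,

$$\tilde{\mathbf X}^\top\tilde{\mathbf X}(\hat\beta-\beta-b_n)=\mathbf V^\top\boldsymbol\varepsilon+\boldsymbol\Delta^\top\boldsymbol\varepsilon+\mathbf V^\top\mathbf A^\top\mathbf A\mathbf G=\mathbf V^\top\boldsymbol\varepsilon+o_p(\sqrt n).$$

The vector $\operatorname{vec}(\mathbf V^\top\boldsymbol\varepsilon)=\sum_i\varepsilon_i\otimes V_i$ is a sum of centered i.i.d. vectors with covariance $\Sigma\otimes B$. The central limit theorem and Slutsky's lemma give the stated limit. If $g$ or $\gamma$ is constant, then $b_n=0$ because the rows of $\mathbf A$ sum to zero. □

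**Proof of Theorem 3:** Let $H_n$ be the matrix in braces in (2.3), divided by $n(n-1)$. Expanding the products and applying Lemma 2,

$$(H_n)_{ab}=S_n(X_aX_b,1)-S_n(X_a,X_b)\xrightarrow{p}\int f(t)^2\operatorname{Cov}(X_a,X_b\mid T=t)\,dt=H_{ab}.$$

The matrix $H$ is positive definite because $B$ is and $f(T)>0$ almost surely. Substituting $Y_i=\beta^\top X_i+R_i$ in (2.3) gives

$$\{H_n(\check\beta-\beta)\}_{ar}=S_n(X_aR_r,1)-S_n(X_a,R_r).$$

The second part of Lemma 2 applies to both terms, with the same $J=\int f^2\gamma_ag_r$. The constants cancel, leaving

$$\sqrt n\,H_n(\check\beta-\beta)=n^{-1/2}\sum_i\Psi_i+o_p(1),$$

where the $\Psi_i$ are i.i.d. copies of $\Psi$, centered and square integrable. The central limit theorem and Slutsky's lemma finish the proof. □

**Proof of Proposition 1:** Put $k=\sqrt{8\log n}\ge2$ and

$$\gamma(t)=-g(t)=k^{-1}\cos kt,\qquad\beta=\frac1{2k^2},\qquad\mu=\beta x+g(t)\quad(x=\pm1).$$

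Since $|\mu|\le5/8$, we can define a model $P_1$ by

$$P_1(X=x\mid t)=\frac{1+x\gamma(t)}2,\qquad P_1(Y=\pm1\mid x,t)=\frac{\frac12+\mu^2\pm\mu}2,\qquad P_1(Y=0\mid x,t)=\frac12-\mu^2.$$

Given $(X,T)$, the response has mean $\mu$ and variance $1/2$. Also $B=1-E\gamma(T)^2\ge3/4$. Thus $P_1\in\mathcal P$.

Each $P_1(X=x,Y=y\mid t)$ is a linear combination of $\cos jkt$, $0\le j\le3$, with coefficients at most 2 in absolute value. Let $\pi_0(x,y)$ be its average over a period. The averages of $\gamma,\gamma^2,\gamma^3$ are $0,\beta,0$. It follows that, under $\pi_0$, $X$ is uniform on $\{-1,1\}$ and

$$E(Y\mid X)=0,\qquad E(Y^2\mid X)=\tfrac12+\beta-\beta^2.$$

Taking $(X,Y)\sim\pi_0$ independently of $T$ therefore gives a model $P_0\in\mathcal P$ with regression coefficient zero and $g=\gamma=0$.

In both models $W$ has the same law, and $T\mid W\sim N(W/2,1/2)$. Hence

$$|E(\cos jkT\mid W)|\le e^{-k^2/4}=n^{-2}\qquad(j\ge1).$$

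The two laws of $(X,Y,W)$ are thus within $Cn^{-2}$ in total variation, and the laws of the samples are within $C/n$. The regression coefficients differ by $1/(16\log n)$, so the events that $\bar\beta$ lies at distance less than $1/(32\log n)$ from each are disjoint. Their probabilities under the respective models sum to at most $1+C/n$, which proves the claim. □
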